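# Hidden Equilibria of Smooth Rectifiers: Exponentially Many Fixed Points Inside the Ordered Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory calls a wide random network *ordered* when its variance recursion has an attracting fixed point at which perturbations contract. For the weight-tied network
$$x_{t+1}=\sigma W\phi(x_t)+b$$
with Gaussian weights, we ask whether global mean-field order forces a unique equilibrium, global stability, or the echo state property. We prove that it does not, for GELU, Swish and Mish. At zero bias and every gain $\sigma<\sqrt2$, the variance recursion of these activations contracts to zero from every starting value. Each prescribed initial state also converges to the origin with high probability. Nevertheless, throughout an interval of gains below $\sqrt2$, the network of width $n$ has $e^{cn}$ exact, well-separated equilibria with probability tending to one.

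The existence theorem allows small biases. It covers every smooth activation that vanishes at zero and approaches a ReLU or leaky ReLU fast enough. The equilibria arise from the positivity of one tail-compensated integral of $\phi'^2$. To obtain them with high probability, we prove a unique continuation lemma on Gaussian space that tolerates a second-moment ratio as large as $\exp(n^{0.95})$.

## 1 Introduction

Recurrent networks, reservoirs and deep equilibrium models apply one weight matrix many times. A reservoir must forget its initial state [1], and an equilibrium model needs a well-defined fixed point [2]. The classical guarantee for both is $\sigma\|W\|\,\mathrm{Lip}(\phi)<1$. It is conservative for random weights, so gains are commonly chosen by mean-field theory instead [3–7].

**From one initial state to all initial states.** Mean-field theory follows initial states chosen independently of the weights. Uniqueness and the echo state property concern all states at once. Wainrib and Galtier [5] stress this distinction and claim only a local echo state property from the mean-field exponent. Berlyand et al. [8] similarly distinguish a local from a global edge of chaos. This leaves a basic question:

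> If the mean-field recursion is ordered from every initial variance, is a wide Gaussian network globally stable with high probability?

We answer it negatively for three standard activations.

**The mechanism.** A smooth rectifier differs appreciably from its two-slope asymptote only in a bend of bounded width. When preactivations are large, a small fraction $\varepsilon$ of the neurons lie in the bend. The bend changes the outgoing variance by $O(\varepsilon)$. It also raises the mean squared slope by order $\varepsilon$, which creates an entropy of candidate equilibria of order $\varepsilon^2n$. We show that $o(\varepsilon^2)n$ of this entropy is enough to make up the variance deficit, even slightly below the He gain.

**Contributions.**

1. **Hidden equilibria:** Every smooth rectifier has exponentially many equilibria, with high probability, in a two-sided neighborhood of its He gain (Theorem 3.1).
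2. **Failure of the mean-field criterion:** For GELU, Swish and Mish, part of this neighborhood is globally ordered (Corollary 3.3).
3. **From moments to high probability:** Exponential decay of Hermite tails prevents a partition function from being exponentially small (Lemma 7.2).

**Paper organization.** Section 2 fixes notation. Section 3 states the results and treats common activations. Section 4 solves the macroscopic equations, Section 5 constructs a center for the equilibria, and Section 6 estimates pairs of candidates. Section 7 completes the proof. Related work is in Section 8, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Networks and Activations

Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. Let $b=\sigma_b\beta$, where $\beta$ is an independent standard Gaussian vector. An *equilibrium* is a solution of
$$x=\sigma W\phi(x)+b.\tag{1}$$
It is *nondegenerate* if $I-\sigma W\,\mathrm{diag}\,\phi'(x)$ is invertible. Throughout, $N$ and $H$ are independent standard Gaussian scalars.

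**Definition 2.1 (Global order).** The pair $(\sigma,\sigma_b)$ is *globally ordered* if the variance map $\mathcal V(q)=\sigma^2\mathbb E\phi(\sqrt qN)^2+\sigma_b^2$ has a fixed point $q^\star$ that attracts every $q\ge0$, and $\sigma^2\mathbb E\phi'(\sqrt{q^\star}N)^2<1$.

We split an activation into asymptotic slopes and a residual, as in [9].

**Definition 2.2 (Smooth rectifier).** Let $\alpha_+>|\alpha_-|$. Put $\phi_\infty(x)=\alpha_+x$ for $x\ge0$ and $\phi_\infty(x)=\alpha_-x$ for $x<0$. A differentiable $\phi$ is a *smooth rectifier* with these slopes if $\phi(0)=0$, $\phi'$ is Lipschitz, and $D=\phi-\phi_\infty$ satisfies
$$\int_{\mathbb R}\big((1+|x|)\,|D(x)|+|D'(x)|\big)\,dx<\infty .$$
Its *He gain* [10] is $\sigma_*=\sqrt{2/(\alpha_+^2+\alpha_-^2)}$.

These conditions imply that $\phi'$ is bounded and that $D(\pm\infty)=0$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. For vectors in $\mathbb R^n$ we also use
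$$|x|=\|x\|/\sqrt n,\qquad \langle x,y\rangle=x^\top y/n .$$
Scalar functions act coordinatewise, $\mathbf 1$ is the all-ones vector, and $\Pi_M$ is the orthogonal projection onto $M$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c_0,C_0$ depend only on $\phi$. Positive constants $c,C$ may depend on all fixed parameters, but not on $n$. Both kinds may change between lines.

### 2.2 Standard Tools

Besides Bernstein's inequality and concentration of Lipschitz functions, we use three published results.

* **Carbery–Wright [11].** A nonzero polynomial $Y$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|Y|\le t\|Y\|_{L^2})\le Ck\,t^{1/k}$, with $C$ absolute.
* **Cartan's estimate [12, Ch. I].** Let $F$ be analytic on a disc of radius $6\varrho$, with $|F|\le\Lambda$ there and $|F|\ge1/\Lambda$ at the center, where $\Lambda\ge2$. For $s\ge1$, we have $|F|\ge\Lambda^{-s}$ on the concentric disc of radius $\varrho$, outside discs of total radius $C\varrho e^{-cs}$. The constants are absolute.
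* **Powers of $W$ [13].** For fixed $j$, $\|W^j\|\le j+1+o(1)$ w.h.p.

**Lemma 2.3 (Adaptive queries).** Let $\beta,h,z^0$ be independent standard Gaussian vectors, independent of $W$. Let $T=O(\log n)$, and for $k\le T$ let $m^k$ be a function of $\beta,h,z^0,Wm^0,\dots,Wm^{k-1}$. Let $o_0,\dots,o_T$ be the Gram–Schmidt vectors of the $m^k$, completed by a fixed rule in case of linear dependence. Let $M$ be their span and $\Gamma=[z^0,\sqrt nWo_0,\dots,\sqrt nWo_T]$.

1. $\Gamma$ is standard Gaussian and independent of $(\beta,h)$. Given $(\beta,h,\Gamma)$, the restriction of $W$ to $M^\perp$ has its original law. For $m\in M$ we have $Wm=\Gamma t(m)$, where $t$ is linear and $\|t(m)\|=|m|$.
2. Let $F(z,\tilde z,\beta,h)$ be locally Lipschitz in $(z,\tilde z)$. Suppose $F$ and its $(z,\tilde z)$-gradient grow at most quadratically. Then w.h.p., simultaneously for all $t,\tilde t$ in a ball of fixed radius,
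$$\frac1n\sum_iF\big((\Gamma t)_i,(\Gamma\tilde t)_i,\beta_i,h_i\big)$$
is within $n^{-1/3}$ of its expectation at deterministic $t,\tilde t$.

*Proof.* Part 1 is rotational invariance, applied one query at a time. In part 2, Bernstein's inequality gives failure probability $2e^{-cn^{1/3}}$ for each pair $t,\tilde t$. An $n^{-2}$-net of pairs has $e^{O(\log^2n)}$ points, and w.h.p. the average is $n$-Lipschitz in $(t,\tilde t)$. ∎

## 3 Main Results and Classification of Common Activations

**Theorem 3.1 (Hidden equilibria).** For every smooth rectifier there is $\varepsilon>0$ with the following property. If $|\sigma-\sigma_*|\le\varepsilon^3$ and $0\le\sigma_b\le\varepsilon$, then for some $c>0$, equation (1) has w.h.p. at least $e^{cn}$ nondegenerate solutions at pairwise Euclidean distance at least $c\sqrt n$.

The proof occupies Sections 4–7. We first show that mean-field theory can miss these equilibria while correctly describing every prescribed initial state.

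**Proposition 3.2 (Order below the He gain).** Let $\phi$ be a smooth rectifier such that
$$\phi(x)^2+\phi(-x)^2\le(\alpha_+^2+\alpha_-^2)\,x^2\quad\text{for all }x,\tag{2}$$
and let $0<\sigma<\sigma_*$. Then $(\sigma,\sigma_b)$ is globally ordered for all sufficiently small $\sigma_b\ge0$. If $\sigma_b=0$ and $x_0$ is deterministic with $|x_0|\le C$, then w.h.p. $x_t\to0$ exponentially fast.

*Proof.* *Mean field.* Put $\gamma=\sigma\phi'(0)$. By (2), $|\gamma|<1$ and $\mathcal V(q)\le(\sigma/\sigma_*)^2q+\sigma_b^2$. Both $\mathcal V'(q)$ and $\sigma^2\mathbb E\phi'(\sqrt qN)^2$ tend to $\gamma^2$ as $q\to0$. Fix $q_1>0$ so that both have modulus bounded away from one on $[0,q_1]$. For small $\sigma_b$, this interval is invariant and every orbit enters it. Global order follows.

*Reaching a small ball.* Let $\sigma_b=0$. Lemma 2.3 and (2) give $|\phi(x_t)|^2\le(\sigma/\sigma_*)^2|\phi(x_{t-1})|^2+o(1)$ for each fixed $t\ge1$. So w.h.p. $|x_t|$ falls below any prescribed positive constant in a bounded number of steps.

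*Contraction in a small ball.* Fix $k$ large and then $a>0$ small. W.h.p., for $1\le j\le k$, we have $\|W^j\|\le j+2$, and all submatrices of $W^j$ with at most $an$ rows and columns have norm $o_a(1)$.

To see the second claim, conjugate $W$ by an independent Haar rotation, which preserves its law. For fixed unit vectors $y,\tilde y$, the form $\tilde y^\top W^jy$ then has subgaussian deviations of scale $C/\sqrt n$ about $(\tilde y^\top y)\operatorname{tr}(W^j)/n=o(1)$. Take a union bound over nets of sparse vectors, which have size $e^{O(a\log(1/a))n}$.

Now take any $x_0$ so small that $|x_t|\le a$ for $t\le k$. Let $[x]$ be the largest value of $|\cdot|$ among restrictions of $x$ to at most $an$ coordinates. Split coordinates at magnitude $\sqrt a$ to write $\phi(x_t)-\phi'(0)x_t=e_t+s_t$. Here $|e_t|\le C\sqrt a\,|x_t|$, while $s_t$ is $an$-sparse and $|s_t|\le C[x_t]$. Then
$$x_t=\gamma^tW^tx_0+\sigma\sum_{j<t}\gamma^{t-1-j}W^{t-j}(e_j+s_j).$$
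This first gives $[x_t]\le((t+2)|\gamma|^t+o_a(1))|x_0|$. Substituting back gives
$$|x_k|\le\big(C(k+2)^3|\gamma|^{k-1}+o_a(1)\big)|x_0|\le|x_0|/2,$$
where $C$ does not depend on $k$. The bound holds throughout a ball of fixed radius, so it can be iterated. ∎

**Corollary 3.3 (GELU, Swish and Mish).** For each of these activations there is $\sigma_1<\sqrt2$ with the following property. For every $\sigma\in(\sigma_1,\sqrt2)$ and all sufficiently small $\sigma_b\ge0$, the network is globally ordered, yet w.h.p. it has exponentially many equilibria. In particular it is not globally stable, and it lacks the echo state property for the zero input.

*Proof.* Each activation has the form $x\,s(x)$, with the gate $s$ shown below. Here $\Phi$ is the standard normal distribution function. The slopes are $(1,0)$ and the residuals decay at least exponentially [9]. Differentiating the formulas shows that $D'$ decays likewise and that $\phi''$ is bounded.

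| Activation | Gate $s(x)$ | Smooth rectifier | Condition (2) |
|---|---|---|---|
| GELU | $\Phi(x)$ | yes | yes |
| Swish | $(1+e^{-x})^{-1}$ | yes | yes |
| Mish | $\tanh\log(1+e^x)$ | yes | yes |
| TeLU | $\tanh(e^x)$ | yes | no |

Condition (2) reads $s(x)^2+s(-x)^2\le1$. For GELU and Swish it follows from $s\ge0$ and $s(x)+s(-x)=1$. For Mish, note that $\tanh^2A+\tanh^2B\le1$ is equivalent to $\sinh A\sinh B\le1$ when $A,B\ge0$. With $t=e^x$, $e^A=1+t$ and $e^B=1+1/t$, this product is
$$\frac{2t^2+5t+2}{4t^2+8t+4}\le1.$$
Apply Theorem 3.1 and Proposition 3.2. Two distinct equilibria give two state histories for the same input, which contradicts the echo state property. ∎

**Remark 3.4 (The bend is essential).** For $\phi=\phi_\infty$ and $b=0$, the origin is almost surely the only equilibrium. Any other would make one of the finitely many matrices $I-\sigma W\,\mathrm{diag}(\alpha_{\pm},\dots,\alpha_\pm)$ singular.

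## 4 Tail-Compensated Gaussian Integrals

Write $P_vf(x)=\mathbb Ef(x+\sqrt vN)$ and $\psi(x,v)=P_v\phi(x)$. Define
$$U(x,v)=\operatorname{Var}\phi(x+\sqrt vN),\qquad \mathcal E(v)=\int\big(\psi_x(x,v)^2-\phi_\infty'(x)^2\big)\,dx .$$

### 4.1 A Neutral Fluctuation Scale

**Lemma 4.1.** There is $v_*>0$ such that $\mathcal E(v_*)<0$ and $U(\cdot,v_*)-v_*\phi_\infty'^2$ is integrable with integral zero.

*Proof.* The function $\psi_x-\phi_\infty'=(P_v-I)\phi_\infty'+P_vD'$ is bounded and depends continuously on $v$ in $L^1$. So $\mathcal E$ is finite and continuous. Since $D(0)=D(\pm\infty)=0$,
$$\mathcal E(0)=\int D'^2+2\int\phi_\infty'D'=\int D'^2>0 .$$

If $f-\phi_\infty'^2\in L^1$, then $\int(P_t-I)f=0$. This holds for the integrable part by conservation of mass, and for the step function by oddness. Hence
$$\mathcal E(v)-\mathcal E(v+t)=\int\operatorname{Var}\psi_x(x+\sqrt tN,v)\,dx>0\qquad(t>0).$$
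The same identity for $\phi_\infty$, together with $\|P_vD'\|_{L^1}\le\|D'\|_{L^1}$, gives
$$\mathcal E(v)=-(\alpha_+-\alpha_-)^2\sqrt{v/\pi}+O(1).$$
Thus $\mathcal E$ decreases strictly from a positive value to $-\infty$. There is therefore $v_*>0$ with $\int_0^{v_*}\mathcal E=0$ and $\mathcal E(v_*)<0$.

Finally, $U(\cdot,v)=\int_0^vP_{v-s}[\psi_x(\cdot,s)^2]\,ds$. Therefore $U(\cdot,v)-v\phi_\infty'^2$ is integrable, with integral $\int_0^v\mathcal E$. ∎

### 4.2 The Macroscopic Equations

Let $w=\psi_{xx}(\cdot,v_*)$. This function is nonzero, and $w,w'$ are bounded and integrable. For small $\varepsilon$ put
$$Q=\frac1{2\pi\varepsilon^2},\qquad q=Q-\sigma_b^2 .$$
For $|\kappa|\le1$, let $X\sim\mathcal N(\kappa,Q)$ be independent of $H$. For $|\theta|\le\varepsilon^{3/4}$, set
$$v(x,H)=v_*\big(1+\theta\,\mathrm{sgn}(H)\,w(x)\big),\qquad \Psi(x,H)=\psi(x,v(x,H)),$$
$$d=\sigma^2\,\mathbb E\,U(X,v(X,H)),\qquad \lambda(x,H)=\frac d{v(x,H)}-1 .$$
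Below, $X$ will describe a neuron's mean over the candidate equilibria, and $v$ its variance. The variable $H$ will be correlated with the sum of the neuron's outgoing weights.

**Lemma 4.2.** For small $\varepsilon$, and all $\sigma,\sigma_b$ as in Theorem 3.1, there are $\kappa,\theta$ such that, with all functions evaluated at $(X,H)$,
$$\kappa=\frac\sigma{\sqrt2}\,\mathbb E[H\Psi],\qquad q=\sigma^2\,\mathbb E\Psi^2,\qquad \chi:=\sigma^2\,\mathbb E(\partial_x\Psi)^2<1.\tag{3}$$
Moreover, uniformly in $\sigma,\sigma_b$ as $\varepsilon\to0$,
$$\sup|\lambda|=o(1),\quad \mathbb E|\lambda|=o(\varepsilon),\quad \mathbb E\lambda^2=o(\varepsilon^2),\quad \mathbb E\,\psi_{xx}(X,d)^2\ge c_0\varepsilon.\tag{4}$$

*Proof.* The density of $X$ is $\varepsilon e^{-(x-\kappa)^2/2Q}$. So for each fixed $f\in L^1$,
$$\mathbb E|f(X)|\le\varepsilon\|f\|_{L^1},\qquad \mathbb Ef(X)=\varepsilon\int f+o(\varepsilon).\tag{5}$$

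*The mean.* Since $\psi_v=\psi_{xx}/2$,
$$\Psi(x,1)-\Psi(x,-1)=\theta v_*w(x)^2+O(\theta^2w(x)^2).$$
By (5), $\mathbb E[H\Psi]=\theta\varepsilon(c_0+o(1))$. Differentiating the density shows that its $\kappa$-derivative is $O(|\theta|\varepsilon^2)$. The first equation of (3) is therefore a fixed-point equation for a contraction of $[-1,1]$. Its solution $\kappa=\theta\varepsilon(c_0+o(1))$ is continuous in $\theta$.

*The second moment.* Taylor expansion in $\kappa$ gives
$$\mathbb E\phi_\infty(X)^2=\frac Q{\sigma_*^2}+\frac{\alpha_+^2-\alpha_-^2}{\pi\varepsilon}\,\kappa+O(\kappa^2).$$
For $v\in[v_*/2,2v_*]$ we have $|P_vD|\le2P_{2v_*}|D|$, and $P_v\phi_\infty-\phi_\infty$ has uniformly Gaussian tails. By Definition 2.2, $|\Psi^2-\phi_\infty^2|$ is thus dominated by a fixed integrable function. Using (5) and $\varepsilon^3Q=O(\varepsilon)$, we get
$$\sigma^2\mathbb E\Psi^2-q=\theta(c_0+o(1))+O(\varepsilon).$$
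This has opposite signs at $\theta=\pm\varepsilon^{3/4}$. Choose $\theta$ to be a zero.

*The slope.* We have $\sigma^2\mathbb E\phi_\infty'(X)^2=1+o(\varepsilon)$ and
$$\partial_x\Psi=\psi_x(\cdot,v_*)+O\big(|\theta|(|w|+|w'|)\big).$$
Hence $\chi=1+\sigma_*^2\varepsilon\,\mathcal E(v_*)+o(\varepsilon)<1$.

*The fluctuations.* The derivative $U_v$ is bounded near $v_*$, uniformly in $x$. Lemma 4.1 and (5) therefore give $d=v_*+o(\varepsilon)$. It follows that $|\lambda|\le o(\varepsilon)+C_0|\theta w|$. Since $\theta^2\varepsilon\le\varepsilon^{5/2}$, the first three claims of (4) follow from (5). The last holds because $d\to v_*$ and $w\ne0$. ∎

From now on $\varepsilon$ is fixed and sufficiently small. Terms written $o(\varepsilon)$ or $o(\varepsilon^2)$ come from (4). They are negligible compared with $c_0\varepsilon$ and $c_0\varepsilon^2$, respectively.

## 5 A Center for the Equilibria

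### 5.1 Revealing Part of the Weights

Let $\tau=n^{-1/6}$ and $A=I-(1-2^{-1/2})\mathbf 1\mathbf 1^\top/n$. Comparing covariances shows that we may write
$$W=\frac{\mathbf 1h^\top}{\sqrt2\,n}+A\big(\sqrt{1-\tau^2}\,W_0+\tau W_1\big).$$
Here $h$ is standard Gaussian, $W_0$ and $W_1$ have the law of $W$, and all three are independent. Starting from an independent standard Gaussian vector $z^0$, iterate
$$x^k=\kappa\mathbf 1+b+\sqrt q\,z^k,\qquad m^k=\Psi(x^k,h),\qquad z^{k+1}=W_0m^k/|m^k| .$$

**Lemma 5.1 (Approximate center).** Let $T=\lceil C\log n\rceil$ with $C$ large, and put $\bar x=x^T$, $m=m^T$. Then w.h.p.
$$|\sigma W_0m-\sqrt q\,z^T|+|\langle\mathbf 1,z^T\rangle|+\Big|\frac\sigma{\sqrt2}\langle h,m\rangle-\kappa\Big|=O(n^{-1/6}).$$

*Proof.* Apply Lemma 2.3 to $W_0$. Then $z^k=\Gamma t_k$ for unit vectors $t_k$, and $|m^k|^2=q/\sigma^2+O(n^{-1/3})$ by (3).

For jointly Gaussian standard variables $N,\tilde N$, Hermite expansion gives $\mathbb E(F(N)-F(\tilde N))^2\le\mathbb EF'(N)^2\,\mathbb E(N-\tilde N)^2$. Apply this conditionally on the bias and on $H$. We obtain
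$$\|t_{k+2}-t_{k+1}\|^2=\Big|\frac{m^{k+1}}{|m^{k+1}|}-\frac{m^k}{|m^k|}\Big|^2\le\chi\,\|t_{k+1}-t_k\|^2+O(n^{-1/3}).$$
Since $\chi<1$ and $\|\Gamma\|\le2\sqrt n$ w.h.p., it follows that $|z^{T+1}-z^T|=O(n^{-1/6})$. This bounds the first term. The other two follow from Lemma 2.3 and (3). ∎

Let $M\ni m$ be the subspace of Lemma 2.3. **We now condition on $(\beta,h,\Gamma)$.** We work on the high-probability event where Lemma 5.1 and the finitely many applications of Lemma 2.3 below hold. We also assume $|h|\le2$, $\|\Gamma\|\le2\sqrt n$, and $\|\bar x\|_\infty+\|b\|_\infty=O(\sqrt{\log n})$. All later estimates are uniform on this event.

Conditionally,
$$W=W_*+AGB/\sqrt n,\qquad B=\Pi_{M^\perp}+\tau\Pi_M,$$
where $G$ has independent standard Gaussian entries. The matrix
$$W_*=\frac{\mathbf 1h^\top}{\sqrt2\,n}+\sqrt{1-\tau^2}\,AW_0\Pi_M$$
is known, and $\|W_*\|\le C$.

### 5.2 Coordinates Around the Center

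Parametrize candidates by $x=\bar x+\sqrt d\,g$. Put $\lambda_i=\lambda(\bar x_i,h_i)$, and let $\nu$ be the law under which the $g_i\sim\mathcal N(0,1/(1+\lambda_i))$ are independent. Let $p$ be the standard Gaussian density on $\mathbb R^n$, and write $d\nu=Lp\,dg$. Define
$$f(g)=\frac\sigma{\sqrt d}\big(\phi(x)-m\big).$$
The coordinate $f_i$ depends only on $g_i$ and is centered under $\nu$. Both $f_i$ and $f_i'$ are $C_0$-Lipschitz. By the definition of $d$, $\mathbb E_\nu|f|^2=1+O(n^{-1/3})$.

Let $a_k$ be the average over $i$ of the squared $k$-th coefficient of $f_i$ in the orthonormal Hermite basis. Changing the variance of $g_i$ to one changes $\operatorname{Var}f_i$ by $O(|\lambda_i|)$. Also $\mathbb Ef_i''(N)=\sigma\sqrt d\,\psi_{xx}(\bar x_i,d)$. So (4) and Lemma 2.3 give, for large $n$,
$$\sum_{k\ge1}a_k=1+o(\varepsilon),\quad a_2\ge c_0\varepsilon,\quad \frac1n\sum_i|\lambda_i|=o(\varepsilon),\quad \frac1n\sum_i\lambda_i^2=o(\varepsilon^2).\tag{6}$$

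Next set
$$y=\frac\sigma{\sqrt d}B\phi(x),\quad \eta=\frac{A^{-1}(x-b-\sigma W_*\phi(x))}{\sqrt d},\quad u=\frac y{\|y\|},\quad \xi=\frac\eta{|y|}.$$
These are known functions of $g$. When $y\ne0$, equation (1) is *exactly*
$$G\,u(g)=\xi(g).\tag{7}$$
The subspace $V=\mathrm{span}(\mathbf 1,b,\bar x,M,W_0M)$ has dimension $O(\log n)$, and
$$y-f(g)\in V,\qquad \eta-g\in V.\tag{8}$$

**Lemma 5.2 (Typical candidates).** For some $c>0$, the set $S$ of all $g$ satisfying the following conditions has $\nu(S)\to1$.

* **(S1)** $|\xi-g|+|y-f(g)|+\big||f(g)|-1\big|\le n^{-1/7}$, $\ |\xi|\le2$, and $\|x-b\|_\infty\le\log n$.
* **(S2)** $|f'(g)|^2\ge1+a_2/2$ and $|f(g)+f(-g)|^2\ge a_2$.
* **(S3)** $|\phi(x)-(x-b)\phi'(x)|\ge c$.
* **(S4)** $L(g)\le n\exp(\sum_i\lambda_i^2)$.

*Proof.* Under $\nu$, each of $|\Pi_Mf|$, $\langle h,f\rangle$ and $\langle\mathbf 1,g\rangle$ has second moment $O(\log n/n)$. Substitute $\phi(x)=m+\sqrt d\,f/\sigma$ into $y$ and $\eta$, and use Lemma 5.1. This gives $|y-f|+|\eta-g|=O(n^{-1/6})$ with $\nu$-probability tending to one. Chebyshev's inequality and Gaussian tail bounds give the rest of (S1).

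By (6), the two quantities in (S2) have means at least $\sum_kka_k-o(\varepsilon)\ge1+a_2-o(\varepsilon)$ and $4a_2-o(\varepsilon)$. Chebyshev's inequality applies again.

For (S3), a $C^1$ function satisfying $\phi(x)=(x-b_i)\phi'(x)$ for all $x$ must be affine. Our $\phi$ is not affine, so the limiting mean square is positive. Apply Lemma 2.3 and Chebyshev's inequality.

Finally, $\mathbb E_\nu L=\prod_i(1+\lambda_i)(1+2\lambda_i)^{-1/2}\le\exp(\sum_i\lambda_i^2)$, so Markov's inequality gives (S4). ∎

Tildes will mark quantities belonging to a second candidate $\tilde g$.

**Lemma 5.3 (Inverse Lipschitz bound).** For $g,\tilde g\in S$,
$$|g-\tilde g|\le C\vartheta,\qquad\text{where }\ \vartheta=\tau^{-1}\big(|\xi-\tilde\xi|+\|u-\tilde u\|\big).$$

*Proof.* Let $t=|\tilde y|/|y|=1+O(n^{-1/7})$. Then $|\tilde y-ty|=|\tilde y|\,\|\tilde u-u\|$ and $|\tilde\eta-t\eta|=|\tilde y|\,|\tilde\xi-\xi|$. Since $\|B^{-1}\|=1/\tau$,
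$$|\phi(\tilde x)-t\phi(x)|\le C\vartheta,\qquad |\tilde x-b-t(x-b)|\le C\vartheta .$$
Hence $|\phi(x+(t-1)(x-b))-t\phi(x)|\le C\vartheta$. By Taylor's formula, (S1) and (S3), the left side is at least $c|t-1|-C|t-1|^2\log^2n$. So $|t-1|\le C\vartheta$, and the claim follows. ∎

## 6 Correlations Between Candidates

Put
$$\Delta=n^{0.95},\qquad \delta=e^{-n^5},\qquad \rho=u^\top\tilde u .$$
The density of two $R$-correlated standard Gaussian vectors, relative to two independent ones, is
$$k_R(\xi,\tilde\xi)=(1-R^2)^{-n/2}\exp\Big(n\,\frac{2R\langle\xi,\tilde\xi\rangle-R^2|\xi|^2-R^2|\tilde\xi|^2}{2(1-R^2)}\Big).\tag{9}$$
With $s^2=1-R^2$, it can also be written as
$$k_R(\xi,\tilde\xi)=\frac{(2\pi s^2)^{-n/2}\exp\big(-\|\tilde\xi-R\xi\|^2/2s^2\big)}{p(\tilde\xi)}.\tag{10}$$

**Proposition 6.1 (Pair estimate).** There is $c>0$ such that, for large $n$, all $z\in[0,1-\delta^2]$ and all $r\in[0,1/2]$,
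$$\iint_{S\times S}k_{z\rho}(\xi,\tilde\xi)\;\mathbf 1\big\{\max(|\rho|,|\langle\xi,\tilde\xi\rangle|)\ge r\big\}\,d\nu\,d\nu\le e^{\Delta-cr^2n}.$$

*Proof.* Write $R=z\rho$. Then $|R|\le|\rho|$ and $R\rho\ge0$. We split the pairs into three ranges.

**Range I: $|R|\le1-n^{-1/20}$.** Replace $(\xi,\tilde\xi)$ by $(g,\tilde g)$, and round $R$ toward zero to a multiple of $1/n$. By (9) and (S1), the kernel changes by a factor $e^{o(\Delta)}$. It therefore suffices to treat each of the $O(n)$ grid values of $R$.

The measure $k_R(g,\tilde g)\,d\nu\,d\nu$ has total mass
$$\prod_i\Big(1-\frac{\lambda_i^2R^2}{(1+\lambda_i)^2}\Big)^{-1/2}\le e^{o(\varepsilon^2)R^2n}.\tag{11}$$
Let $\nu_R$ be its normalization. Under $\nu_R$, the variables $(g_i\pm\tilde g_i)/\sqrt2$ are independent centered Gaussians with variances
$$\frac{1\pm R}{1+\lambda_i(1\pm R)}=(1\pm R)\big(1+O(|\lambda_i|)\big).$$
In particular, $\operatorname{Cov}(g_i,\tilde g_i)=R(1+O(|\lambda_i|))$ and $\operatorname{Var}g_i=(1+\lambda_i)^{-1}+O(|\lambda_i|R^2)$. We claim that
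$$\mathbb E_{\nu_R}\langle f,\tilde f\rangle=\sum_{k\ge1}a_kR^k+o(\varepsilon)|R|,\tag{12}$$
$$\mathbb E_{\nu_R}|f-\tilde f|^2=2\sum_{k\ge1}a_k(1-R^k)+o(\varepsilon)(1-R).\tag{13}$$

For (12), the mean of $f_i$ under $\nu_R$ is $O(|\lambda_i|R^2)$. For a Gaussian pair with covariance $\gamma$,
$$\operatorname{Cov}(f_i,\tilde f_i)=\gamma\int_0^1\mathbb E_{t\gamma}[f_i'\tilde f_i']\,dt,$$
where $\mathbb E_{t\gamma}$ keeps the variances and uses covariance $t\gamma$. Compare with the standard $R$-correlated pair by rescaling the sum and difference by factors $1+O(|\lambda_i|)$. Since $f_i'$ is bounded and Lipschitz, the covariance changes by $O(|\lambda_iR|)$.

For (13), write $f_i-\tilde f_i=(g_i-\tilde g_i)\int_0^1f_i'(\tilde g_i+t(g_i-\tilde g_i))\,dt$. The same rescaling changes its mean square by $O(|\lambda_i|(1-R))$. Mehler's formula and (6) now give both claims.

The pairs assigned to the grid value $R$ satisfy
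$$\mathrm{sgn}(R)\langle f,\tilde f\rangle\ge|R|-O(n^{-1/7}),\qquad |f|,|\tilde f|=1+O(n^{-1/7}).$$
We bound the $\nu_R$-probability of these conditions.

* If $R\le1/2$, then (6) and (12) show that $\mathrm{sgn}(R)\langle f,\tilde f\rangle$ has mean at most $|R|(1-a_2/3)$. Its summands have subexponential norm at most $C_0$.
* If $R>1/2$, the conditions force $|f-\tilde f|^2\le2(1-R)(1+O(n^{-1/7+1/20}))$. By (13), the mean is at least $2(1-R)(1+a_2/3)$. The summands have subexponential norm at most $C_0(1-R)$.

In both cases Bernstein's inequality gives probability at most $e^{o(\Delta)-c_0\varepsilon^2R^2n}$. This outweighs (11), and handles $|R|\ge r/4$.

If $|R|<r/4$, both $\langle f,\tilde f\rangle$ and $\langle g,\tilde g\rangle$ have means of modulus at most $r/2$. The indicator forces one of them to have modulus at least $r-O(n^{-1/7})$. This has probability at most $e^{o(\Delta)-c_0r^2n}$, which again outweighs (11).

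**Range II: $R<-1+n^{-1/20}$.** Here $|f(g)+f(\tilde g)|\to0$. By (S2) and the Lipschitz property of $f$, we have $|g+\tilde g|\ge c$. Thus $|\tilde\xi-R\xi|\ge c$. Since $s^2\le2n^{-1/20}$, formula (10) gives
$$k_R\le e^{Cn}s^{-n}e^{-cn/s^2}\le e^{-n}.$$

**Range III: $R>1-n^{-1/20}$.** Fix $g\in S$ and integrate over $\tilde g$. In this range, $o(1)$ refers to $n\to\infty$. We have
$$\delta^2\le s^2\le2n^{-1/20},\qquad \|u-\tilde u\|^2\le2(1-R)=s^2(1+o(1)).$$
By (S1), (S4) and (6),
$$\frac{d\nu(\tilde g)}{p(\tilde\xi)}\le e^{o(\Delta)+o(\varepsilon^2)n}\,d\tilde g.\tag{14}$$
Split the range of $s$ into $O(n^6)$ intervals $[s_0,(1+1/n)s_0]$. On each, we bound the Lebesgue integral of the numerator of (10).

First consider the shell $js_0\le|\tilde\xi-R\xi|<(j+1)s_0$. By Lemma 5.3 it has volume at most $(Cjs_0/\tau)^n$, so it contributes at most $(Cj/\tau)^ne^{-nj^2/3}$. The sum over $j\ge\log n$ is at most $e^{-n}$.

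The remaining candidates satisfy $|\tilde g-g|\le ns_0$ by Lemma 5.3, and $|\tilde g-g|=o(1)$ by (S1). Let $\Pi$ project onto the orthogonal complement of $V+\mathrm{span}(g,f(g))$. Write $\tilde g=g+e_1+e_2$, with $\Pi e_1=0$ and $\Pi e_2=e_2$. By (8),
$$\Pi(\tilde\xi-R\xi)=e_2/|\tilde y|,\qquad |\Pi f(\tilde g)|\le|\tilde y|\,\|\tilde u-u\|\le s_0(1+o(1)).$$
Put $s_1=s_0(1+3n^{-1/7})$. The numerator of (10) is at most $(2\pi s_0^2)^{-n/2}e^{-\|e_2\|^2/2s_1^2}$. The variable $e_1$ ranges over a ball of Euclidean radius $n^{3/2}s_0$ in dimension $O(\log n)$. So the integral is at most
$$e^{o(\Delta)}\sup_{|e_1|=o(1)}\mathbb P\big(\Theta\le1+o(1)\big),\qquad \Theta=\frac{|\Pi f(g+e_1+s_1\Pi\zeta)|}{s_1},$$
where $\zeta$ is a standard Gaussian vector.

Replacing $\Pi\zeta$ by $\zeta$ changes $\Theta$ by $o(1)$ in $L^2$. After this replacement the coordinates of $f$ are independent. Their variances lie between $s_1^2\big(\mathbb Ef_i'(g_i+e_{1,i}+s_1\zeta_i)\big)^2$ and $C_0s_1^2$. Since $\Pi$ has corank $O(\log n)$ and $f_i'$ is Lipschitz, (S2) yields
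$$\mathbb E\Theta^2\ge|f'(g)|^2-o(1)\ge1+a_2/2-o(1).$$
Also $\Theta$ is $C_0/\sqrt n$-Lipschitz in $\zeta$. Gaussian concentration bounds the probability above by $e^{-c_0\varepsilon^2n}$. This outweighs (14), so Range III contributes at most $e^{-cn}$. ∎

## 7 From Moments to Equilibria

Let $\nu_S$ be $\nu$ conditioned on $S$. Define a random measure concentrated near the solutions of (7):
$$\mu_G(dg)=\frac{(2\pi\delta^2)^{-n/2}\exp\big(-\|\xi-\sqrt{1-\delta^2}\,Gu\|^2/2\delta^2\big)}{p(\xi)}\,\nu_S(dg).$$
Its total mass $Z=Z(G)$ is bounded for each $n$, and $\mathbb EZ=1$. Let $Z=\sum_jZ_j$ be its decomposition by Hermite degree. Computing with two $z$-correlated copies of $G$ gives
$$K(z):=\sum_jz^j\,\mathbb EZ_j^2=\iint k_{z(1-\delta^2)\rho}(\xi,\tilde\xi)\,d\nu_S\,d\nu_S,\qquad z\in[0,1].\tag{15}$$
Proposition 6.1 gives $\mathbb EZ^2\le4e^\Delta$. By itself, this only shows that $Z\ge1/2$ with probability $e^{-O(\Delta)}$. We use the dependence on $z$ and $r$ to do better.

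### 7.1 Hermite Tails

**Lemma 7.1.** For some $c>0$, we have $\sum_{j\ge J}\mathbb EZ_j^2\le e^{2\Delta-cJ}$ for all $0\le J\le cn$.

*Proof.* Let $\ell\ge1$ be an integer. Choose $r$ with $cr^2n=2\ell$, using the constant of Proposition 6.1, and assume $r\le1/6$. Write $K=K_1+K_2$, where $K_1$ is the part of (15) with $|\rho|,|\langle\xi,\tilde\xi\rangle|<r$.

On $[0,1]$ we have $0\le K_2\le4e^{\Delta-2\ell}$. By (9), $K_1$ extends analytically to $|z|\le e$, with $|K_1|\le e^{Cr^2n}=e^{C_1\ell}$. By Cauchy's estimate, the $\ell$-th derivative of $t\mapsto K_1(e^{-t})$ is at most $\ell!\,e^{C_1\ell}$ in modulus on $[0,\infty)$.

Take the $\ell$-th finite difference with step $s=e^{-C_1-1}/\ell$:
$$\sum_j(1-e^{-sj})^\ell\,\mathbb EZ_j^2=\sum_{i=0}^\ell(-1)^i\binom\ell iK(e^{-is})\le(s\ell e^{C_1})^\ell+2^\ell\cdot4e^{\Delta-2\ell}\le5e^{\Delta-\ell}.$$
For $j\ge1/s$ we have $(1-e^{-sj})^\ell\ge e^{-\ell/2}$. So the Hermite mass from degree $e^{C_1+1}\ell$ onward is at most $5e^{\Delta-\ell/2}$. This holds for all $\ell$ up to a constant multiple of $n$. Bounded values of $J$ are covered by the bound on $\mathbb EZ^2$. ∎

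### 7.2 Unique Continuation

**Lemma 7.2.** Let $Z$ be any square-integrable function of an $n\times n$ standard Gaussian matrix. Suppose $\mathbb EZ=1$ and the conclusion of Lemma 7.1 holds. Then $|Z|\ge\exp(-\Delta\log^3n)$ w.h.p.

*Proof.* Fix the constant $c$ of Lemma 7.1, and let $Y=\sum_{j<\lfloor cn\rfloor}Z_j$. W.h.p. $Z-Y$ is exponentially small in $n$, so it suffices to bound $|Y|$ from below.

Let $G'$ be an independent copy of $G$, and put
$$G_t=G\sin t+G'\cos t,\qquad F(t)=Y(G_t).$$
For real $t$, the matrix $G_t$ is standard Gaussian. The function $t\mapsto Z_j(G_t)$ is a trigonometric polynomial of degree at most $j$. By Parseval's identity and Cauchy–Schwarz,
$$\mathbb E\sup_{|\operatorname{Im}t|\le c/4}|F(t)|\le\sum_{j<cn}\sqrt{2j+1}\;e^{cj/4}\,\|Z_j\|_{L^2}\le Ce^\Delta .$$

Let $\mathcal B=\{|Y(G)|\ge1/2,\ \|G\|_F\le2n\}$. The Paley–Zygmund inequality and a Gaussian tail bound give $\mathbb P(\mathcal B)\ge e^{-2\Delta}/5$. Conditionally on $\mathcal B$, Markov's inequality shows that w.h.p. $|F|\le\Lambda:=e^{4\Delta}$ on the strip. Also $|F(\pi/2)|\ge1/2$.

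Apply Cartan's estimate along a chain of discs of radius $\varrho=c/24$ leading from $\pi/2$ to $0$. Each application supplies a real point, at least $\varrho/2$ further along, where $|F|\ge\Lambda^{-C}$. That point is the next center. After boundedly many steps we obtain
$$\operatorname{Leb}\big\{t\in[0,\pi/2]:|F(t)|<\Lambda^{-\log^2n}\big\}\le Ce^{-c'\log^2n}=o(n^{-2}).$$
So, if $t$ is independent and uniform on $[0,n^{-2}]$, then $|Y(G_t)|\ge\Lambda^{-\log^2n}$ w.h.p. conditionally on $\mathcal B$.

Given $t\le n^{-2}$ and $\|G\|_F\le2n$, the matrix $G_t$ has law $\mathcal N(G\sin t,\cos^2t\,I)$. Its relative entropy with respect to the standard Gaussian law is $O(n^{-2})$. By Pinsker's inequality, the same lower bound on $|Y|$ holds w.h.p. for an unconditioned Gaussian matrix. ∎

### 7.3 Exact Solutions

Call $g\in S$ *good* if (1) has a nondegenerate solution within Euclidean distance $e^{-n}$ of $x(g)$.

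**Lemma 7.3.** $\mathbb E\,\mu_G\{g\text{ is not good}\}\le Ce^{-n}$.

*Proof.* Fix $g\in S$, and tilt the law of $G$ by the density appearing in $\mu_G$. It suffices to show that $g$ is good with tilted probability at least $1-Ce^{-n}$. Under the tilt, $Gu\sim\mathcal N(\sqrt{1-\delta^2}\,\xi,\delta^2I)$, while $G(I-uu^\top)$ keeps its law.

Let $W^\circ$ be the weight matrix obtained by replacing $G$ with $\xi u^\top+G(I-uu^\top)$. By (7), $x$ is an exact equilibrium for $W^\circ$. Outside an event of probability $Ce^{-n}$, we have $\|W-W^\circ\|\le\delta n^C$ and $\|W^\circ\|\le n^C$.

The determinant $\mathcal D=\det(I-\sigma W^\circ\,\mathrm{diag}\,\phi'(x))$ is a polynomial of degree at most $n$ in the Gaussian coordinates of $G(I-uu^\top)$. We first bound its $L^2$ norm from below. Since $A$ and $B$ are invertible, $W^\circ$ ranges over all matrices with $\sigma W^\circ\phi(x)=x-b$. Decompose
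$$e:=\phi(x)-(x-b)\phi'(x)=\gamma\,\phi(x)+e_\perp,\qquad e_\perp\perp\phi(x).$$
Put $\omega=\phi(x)/\|\phi(x)\|^2\pm e_\perp/\|e_\perp\|$, taking the sign of $\gamma$ (either sign if $\gamma=0$). Omit the second term if $e_\perp=0$. The choice $\sigma W^\circ=(x-b)\omega^\top$ is admissible, and by (S3) it gives
$$|\mathcal D|=|\omega^\top e|=|\gamma|+\|e_\perp\|\ge\|e\|/\|\phi(x)\|\ge c .$$
The corresponding Gaussian coordinates are at most $n^C$ in modulus. There are $n^{O(n)}$ orthonormal Hermite polynomials of degree at most $n$, and each is at most $n^{O(n)}$ at this point. Cauchy–Schwarz gives $\|\mathcal D\|_{L^2}\ge n^{-Cn}$.

By Carbery–Wright, $|\mathcal D|\ge e^{-2n^3}$ outside probability $Cne^{-n^2}$. The Jacobian at $x$ then has least singular value at least $e^{-n^4}$, for both $W^\circ$ and $W$. The residual of (1) at $x$ is at most $n^Ce^{-n^5}$, and the Jacobian is $n^C$-Lipschitz. The Newton map with the Jacobian frozen at $x$ is therefore a contraction of the ball of radius $e^{-2n^4}$ about $x$. Its fixed point is a nondegenerate equilibrium. ∎

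### 7.4 Proof of Theorem 3.1

By Lemmas 7.1–7.3 and Markov's inequality, w.h.p. the good candidates have $\mu_G$-mass at least $e^{-o(n)}$. Proposition 6.1, with $r=1/2$ and $z=1-\delta^2$, shows that w.h.p.
$$(\mu_G\otimes\mu_G)\{\rho\ge1/2\}\le e^{-cn}.$$

Normalize $\mu_G$ on the good candidates. Two independent samples have $\rho\ge1/2$ with probability at most $e^{-cn/2}$. A union bound produces $\lfloor e^{cn/5}\rfloor$ good candidates with all pairwise overlaps below $1/2$.

By (S1), any two of them satisfy $|f(g)-f(\tilde g)|\ge1-o(1)$, and hence $|x-\tilde x|\ge c$. Each lies within $e^{-n}$ of a nondegenerate equilibrium. All estimates were uniform on the high-probability event of Section 5.1, so the conditioning can be removed. ∎

The argument also applies without a center.

**Corollary 7.4 (Odd activations).** Let $\phi$ be odd and nonlinear, with $\phi$ and $\phi'$ Lipschitz, and let $b=0$. If the variance map has a fixed point $d>0$, then w.h.p. (1) has exponentially many solutions. This covers $\tanh$ at every gain $\sigma>1$.

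*Proof.* In Section 5.2 take $\bar x=m=0$, $W_*=0$, $A=B=I$, $\tau=1$ and $\lambda_i=0$. All $o(\varepsilon)$ and $o(\varepsilon^2)$ terms vanish. Drop the second condition of (S2).

The set $S$ is now symmetric, and the integrand of Proposition 6.1 is invariant under $\tilde g\mapsto-\tilde g$. So only $\rho\ge0$ needs to be considered. In that range every estimate holds with $a_2$, and its lower bound $c_0\varepsilon$, replaced by $\sum_{k\ge2}a_k>0$. The rest of the proof is unchanged. ∎

## 8 Related Work

**Mean-field theory and activation tails.** The order-to-chaos transition goes back to Sompolinsky, Crisanti and Sommers [3], and the layerwise recursions to Poole et al. [4]. Mali, Hall, Williams and Richards [9] describe activations by asymptotic slopes and tail-compensated integrals, and use these to expand the Gaussian mean. We use their decomposition and their tail computations. Section 4 applies a compensation of the same kind to the squared slope along the heat flow.

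**Echo states and equilibrium models.** Jaeger [1] proved the operator-norm criterion. Specially constructed matrices show that spectral radius below one is not sufficient [14]. For random weights, [15] proves contraction for each fixed pair of states, and [5–7] study mean-field or local stability. Berlyand et al. [8] bound a global edge of chaos for ReLU and leaky ReLU autoencoders. Corollary 3.3 shows that the mean-field and global thresholds differ for typical Gaussian weights and standard activations.

**Counting equilibria.** Wainrib and Touboul [16] estimated the expected number of equilibria just above the onset of chaos. The location and number of equilibria in such networks are studied further in [17, 18]. For Gaussian random vector fields, [19] finds exponentially many equilibria in expectation beyond a gap around a stable origin. This is the closest earlier phenomenon known to us. The physics study [20] finds that statistics of equilibria need not predict the dynamics. To our knowledge, no earlier work proves that equilibria proliferate with high probability inside the globally ordered phase of a neural network.

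**Techniques.** Conditioning on an iteratively constructed center before taking a second moment is due to Bolthausen [21] and Ding and Sun [22]. Restricting Gaussian polynomials to a random circle was used for anticoncentration by Kane [23]. Lower bounds for analytic functions through Cartan-type estimates are classical; see [12, 24]. Lemmas 7.1 and 7.2 combine the last two devices with a correlated second moment.

## 9 Discussion and Conclusion

Global mean-field order does not imply global stability. For GELU, Swish and Mish, an interval of gains has a globally attracting variance fixed point together with exponentially many equilibria. The cause is the identity $\mathcal E(0)=\int D'^2$. Every smoothing covered by Definition 2.2 adds squared slope, whether or not it adds variance.

**Design implications.** Sharing the asymptotic slopes of ReLU and having a smaller variance map does not make an activation safe up to gain $\sqrt2$. Convergence from a bounded number of random initial states also does not certify uniqueness, since at zero bias the networks of Corollary 3.3 pass that test with high probability.

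**Limitations.** The interval of gains is not explicit and may be narrow. We do not determine the exact global stability threshold, the exponential growth rate, or the indices of the equilibria. The proof uses Gaussian weights throughout.

**Future research directions.** Natural next steps are to locate the threshold, to treat orthogonal weights, and to decide whether root-finding solvers can reach the hidden equilibria. Lemma 7.2 may also apply to other Gaussian systems of equations whose second moments are known only up to a subexponential factor of this size.
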